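# On the Gaussian Limit of Distributed Optimization Strategies: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen and Sayed stated that the normalized steady-state error of diffusion and consensus strategies becomes Gaussian as the constant step-sizes tend to zero. We give a short and complete proof of their theorem, including the mean-square bounds on which it rests. The main step shows that one iteration contracts a weighted distance between the characteristic function of the network centroid and that of the limiting Gaussian, up to an error of smaller order than the step-size. No auxiliary process, stationary distribution, martingale central limit theorem, or moment beyond the second is needed.**

***Index Terms*—Diffusion strategy, consensus strategy, constant step-size, asymptotic normality, characteristic function**

## I. Introduction

A network of agents can solve an optimization problem by alternating local stochastic updates with averaging among neighbors. Consensus [1] and diffusion [2] strategies are of this type. With constant step-sizes, their iterates keep fluctuating around the desired solution, and the mean-square size of the fluctuations is of the order of the step-size [3], [4]. Chen and Sayed [5] described the shape of these fluctuations. After normalization, the errors of all agents approach one common Gaussian vector, whose covariance solves a Lyapunov equation. Our purpose is to give a simple proof of that result.

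For a single agent with decaying step-sizes, asymptotic normality goes back to Chung [6] and Sacks [7]; see also Fabian [8] and the monograph [9]. Constant step-sizes were treated in [10], [11] through weak convergence to a diffusion process. Reference [12] derived an identity for the characteristic function of the limit and identified the Gaussian under a uniqueness hypothesis. More recently, Wasserstein rates were obtained by Stein's method [13] and by successive comparisons with auxiliary recursions [14]. We do not seek such rates. The arguments in [12]–[14] work with the stationary law of a Markov chain, which the assumptions of [5] do not provide.

For networks, the argument outlined in [5] starts from the mean-square theory of [3], approximates the error by a weighted sum of all past noise terms, and then establishes a central limit theorem for that sum. The proofs are omitted there. Reference [15] proves normality for a linear recursion arising in distributed detection. The closest complete derivation we know is that of Zhao and Sayed [16, Theorem 3]. It covers adapt-then-combine diffusion when the cooperating agents share a minimizer and the noise satisfies a fourth-moment bound, and it obtains the Gaussian limit by invoking a theorem from [11].

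The proof below examines a single iteration of the algorithm itself. It needs no approximating process and cites no limit theorem for martingales or stochastic recursions. Beyond elementary inequalities, it uses only the theorems of Perron–Frobenius, Lévy, and Slutsky.

Two ideas are borrowed. The splitting into centroid and disagreement, and bounds of the kind in Lemma 1, appear in [3], [4]; we include a brief derivation. Propagating a characteristic function one step at a time, with errors measured in multiples of the frequency $\|t\|$, is Fabian's device [8] for decaying step-sizes. The resulting distance is a local version of the Fourier metrics of [17]. Our contribution is to show that these two ideas suffice for the whole theorem of [5], once the centroid is compared directly with its Gaussian limit.

## II. Distributed Stochastic Optimization

Each agent $k=1,\ldots,N$ holds a vector $\boldsymbol w_{k,i}\in\mathbb R^M$ and updates it for $i\ge1$ by

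$$\boldsymbol\phi_{k,i-1}=\sum_{l=1}^N[A_1]_{lk}\,\boldsymbol w_{l,i-1}\tag{1}$$

$$\boldsymbol\psi_{k,i}=\sum_{l=1}^N[A_0]_{lk}\,\boldsymbol\phi_{l,i-1}-\mu\beta_k\,\hat{\boldsymbol s}_{k,i}(\boldsymbol\phi_{k,i-1})\tag{2}$$

$$\boldsymbol w_{k,i}=\sum_{l=1}^N[A_2]_{lk}\,\boldsymbol\psi_{l,i}\tag{3}$$

The matrices $A_1,A_0,A_2$ are nonnegative and their columns sum to one. The largest step-size is $\mu$, written $\mu_{\max}$ in [5], and the ratios $\beta_k\in[0,1]$ stay fixed as $\mu\to0$. The random function $\hat{\boldsymbol s}_{k,i}$ estimates a deterministic function $s_k$, which need not be a gradient. We take the initial iterates to be square-integrable; Remark 3 removes this restriction.

Let $A\triangleq A_1A_0A_2$, and let $\theta$ satisfy $A\theta=\theta$ and $\mathbb 1^T\theta=1$. Define

$$p_k\triangleq\beta_k[A_2\theta]_k,\qquad P\triangleq p^T\otimes I_M,\qquad s(w)\triangleq\sum_{k=1}^Np_ks_k(w)\tag{4}$$

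The target $w^o$ is the unique zero of $s$, and $H$ denotes the Jacobian of $s$ at $w^o$. With $\mathcal R_v$ the limiting noise covariance of Assumption 6 below, $\Pi_0$ is defined by

$$H\Pi_0+\Pi_0H^T=Q,\qquad Q\triangleq P\mathcal R_vP^T\tag{5}$$

We stack the agents' vectors into $\boldsymbol w_i,\boldsymbol\phi_i\in\mathbb R^{MN}$, and write $x^o\triangleq\mathbb 1\otimes w^o$ and $\tilde{\boldsymbol w}_i\triangleq x^o-\boldsymbol w_i$.

## III. Modeling Assumptions

We use the eight assumptions of [5], with the same numbering. The notation $\boldsymbol x\in\mathcal F_{i-1}$ means that $\boldsymbol x$ is measurable with respect to the history up to time $i-1$. For $x=\mathrm{col}\{x_1,\ldots,x_N\}$, the noise is

$$\boldsymbol v_i(x)\triangleq\mathrm{col}\{\hat{\boldsymbol s}_{k,i}(x_k)-s_k(x_k)\}_{k=1}^N$$

None of the constants or bounds below depends on $\mu$.

*Assumption 1 (Connectivity):* The matrix $A$ is primitive. ■

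*Assumption 2 (Unbiased updates):* For all $i,k$ and $\boldsymbol w\in\mathcal F_{i-1}$, we have $\mathbb E[\hat{\boldsymbol s}_{k,i}(\boldsymbol w)\mid\mathcal F_{i-1}]=s_k(\boldsymbol w)$ and $\mathbb E\|\hat{\boldsymbol s}_{k,i}(\boldsymbol w)-s_k(\boldsymbol w)\|^2\le\alpha\,\mathbb E\|s_k(\boldsymbol w)\|^2+\sigma_v^2$. ■

*Assumption 3 (Lipschitz updates):* Each $s_k$ is Lipschitz. ■

*Assumption 4 (Strong monotonicity):* For some $\lambda>0$ and all $x,y\in\mathbb R^M$, we have $(x-y)^T[s(x)-s(y)]\ge\lambda\|x-y\|^2$. ■

*Assumption 5 (Lipschitz Jacobians):* Each $s_k$ is differentiable and has a Lipschitz Jacobian. ■

*Assumption 6 (Limiting covariance):* For $\boldsymbol x\in\mathcal F_{i-1}$, write $\mathcal R_{v,i}(\boldsymbol x)=\mathbb E[\boldsymbol v_i(\boldsymbol x)\boldsymbol v_i(\boldsymbol x)^T\mid\mathcal F_{i-1}]$. Then $\mathcal R_{v,i}(x^o)\to\mathcal R_v$ as $i\to\infty$. ■

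*Assumption 7 (Lipschitz covariance):* The functions $\mathcal R_{v,i}(\cdot)$ are Lipschitz, uniformly in $i$. ■

*Assumption 8 (Noise tails):* There are $\delta>0$ and a function $h$, with $h(\tau)\to0$ as $\tau\to\infty$, such that

$$\limsup_{i\to\infty}\mathbb E\Big[\|\boldsymbol v_i(\boldsymbol x_{i-1})\|^2\,\mathbb I\{\|\boldsymbol v_i(\boldsymbol x_{i-1})\|>\tau\}\Big]\le h(\tau)\tag{6}$$

whenever $\boldsymbol x_{i-1}\in\mathcal F_{i-1}$ and $\|\boldsymbol x_{i-1}-x^o\|\le\delta$ for all $i$. ■

The tail condition in [5, Eq. (21)] leaves the argument of the noise unquantified. In (6) we read it as uniform near the solution, in line with the classical conditions [7], [9] on which it is modeled. Some uniformity is indispensable: Remark 2 shows that the theorem is false if the condition is imposed only at each fixed argument separately.

Assumption 4 gives $t^THt\ge\lambda\|t\|^2$ for all $t$. Hence (5) has the unique solution $\Pi_0=\int_0^\infty e^{-Hz}Qe^{-H^Tz}dz$, which is positive semi-definite.

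## IV. Summary of Main Result

Let $\boldsymbol g\sim\mathcal N(0,\Pi_0)$. Theorem 1 below, which is the main theorem of [5], states that

$$\frac{\tilde{\boldsymbol w}_i}{\sqrt\mu}\ \Longrightarrow\ \mathbb 1\otimes\boldsymbol g\ \sim\ \mathcal N(0,\ \mathbb 1\mathbb 1^T\otimes\Pi_0)\tag{7}$$

when first $i\to\infty$ and then $\mu\to0$. The law of $\tilde{\boldsymbol w}_i$ need not converge for fixed $\mu$, so the precise statement uses a limit superior in $i$.

The form of (7) comes from splitting the error into its centroid and the disagreement among the agents:

$$\boldsymbol c_i\triangleq(\theta^T\otimes I_M)\tilde{\boldsymbol w}_i,\qquad\boldsymbol d_i\triangleq\tilde{\boldsymbol w}_i-\mathbb 1\otimes\boldsymbol c_i\tag{8}$$

The disagreement has size $\mu$ and disappears after normalization. The centroid has size $\sqrt\mu$ and supplies the Gaussian vector that all agents share.

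## V. Arguments and Analysis

The argument has two parts:

- We bound the sizes of $\boldsymbol c_i$ and $\boldsymbol d_i$, and transfer the noise assumptions from $x^o$ to the actual iterates.
- We show that the characteristic functions of $\boldsymbol c_i/\sqrt\mu$ and $\boldsymbol g$ satisfy the same contractive recursion, up to errors of smaller order than $\mu$.

Throughout, $\mu$ is sufficiently small, $j=\sqrt{-1}$, and $C$ denotes constants independent of $i$ and $\mu$. We repeatedly use the following consequence of summing a geometric series. For finite nonnegative sequences and $0<\kappa<1$,

$$z_i\le(1-\kappa)z_{i-1}+f_i\quad\text{implies}\quad\limsup_{i\to\infty}z_i\le\frac1\kappa\limsup_{i\to\infty}f_i\tag{9}$$

Put $\hat{\boldsymbol s}_i\triangleq\mathrm{col}\{\hat{\boldsymbol s}_{k,i}(\boldsymbol\phi_{k,i-1})\}$, $\boldsymbol v_i\triangleq\boldsymbol v_i(\boldsymbol\phi_{i-1})$, and $G\triangleq(A_2^T\mathrm{diag}\{\beta_k\})\otimes I_M$. Then (1)–(3) read

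$$\tilde{\boldsymbol w}_i=(A^T\otimes I_M)\tilde{\boldsymbol w}_{i-1}+\mu G\hat{\boldsymbol s}_i$$

Since $\theta^TA^T=\theta^T$, $A^T\mathbb 1=\mathbb 1$, and $(\theta^T\otimes I_M)G=P$, this splits into

$$\boldsymbol c_i=\boldsymbol c_{i-1}+\mu P\hat{\boldsymbol s}_i,\qquad\boldsymbol d_i=J\boldsymbol d_{i-1}+\mu(G-\mathbb 1\otimes P)\hat{\boldsymbol s}_i\tag{10}$$

where $J\triangleq(A^T-\mathbb 1\theta^T)\otimes I_M$. Moreover, $\boldsymbol\phi_{i-1}=\mathbb 1\otimes(w^o-\boldsymbol c_{i-1})-(A_1^T\otimes I_M)\boldsymbol d_{i-1}$, so Assumption 3 gives

$$P\hat{\boldsymbol s}_i=s(w^o-\boldsymbol c_{i-1})+P\boldsymbol v_i+\boldsymbol e_i,\qquad\|\boldsymbol e_i\|\le C\|\boldsymbol d_{i-1}\|\tag{11}$$

*Lemma 1 (Size of the error):* It holds that

$$\limsup_{i\to\infty}\mathbb E\|\boldsymbol c_i\|^2\le C\mu,\qquad\limsup_{i\to\infty}\mathbb E\|\boldsymbol d_i\|^2\le C\mu^2\tag{12}$$

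*Proof:* By the Perron–Frobenius theorem, the eigenvalue one of $A$ is simple and all other eigenvalues have modulus less than one. The spectral radius of $J$ is therefore smaller than some $\rho<1$. The norm $\|x\|_*\triangleq\sum_{n\ge0}\rho^{-n}\|J^nx\|$ is equivalent to the Euclidean norm and satisfies $\|Jx\|_*\le\rho\|x\|_*$.

Let $a_i\triangleq\mathbb E\|\boldsymbol c_i\|^2$ and $b_i\triangleq\mathbb E\|\boldsymbol d_i\|_*^2$. Assumptions 2 and 3 give

$$\mathbb E\|\hat{\boldsymbol s}_i\|^2\le C(1+a_{i-1}+b_{i-1})\tag{13}$$

so these quantities are finite by induction. The second recursion in (10) and the inequality $(\rho x+y)^2\le\rho x^2+y^2/(1-\rho)$ yield

$$b_i\le\rho\,b_{i-1}+C\mu^2(1+a_{i-1}+b_{i-1})\tag{14}$$

Now square the first recursion in (10) and insert (11) into the cross term. Its three parts satisfy

$$\boldsymbol c_{i-1}^Ts(w^o-\boldsymbol c_{i-1})\le-\lambda\|\boldsymbol c_{i-1}\|^2,\qquad\mathbb E[\boldsymbol c_{i-1}^TP\boldsymbol v_i]=0,$$

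$$2\boldsymbol c_{i-1}^T\boldsymbol e_i\le\lambda\|\boldsymbol c_{i-1}\|^2+\|\boldsymbol e_i\|^2/\lambda$$

Together with (13), they give

$$a_i\le(1-\lambda\mu)a_{i-1}+C\mu\,b_{i-1}+C\mu^2(1+a_{i-1}+b_{i-1})\tag{15}$$

For small $\mu$, adding (14) and (15) gives

$$a_i+b_i\le(1-\lambda\mu/2)(a_{i-1}+b_{i-1})+C\mu^2$$

By (9), $\limsup_i(a_i+b_i)\le C\mu$. Applying (9) to (14) then gives $\limsup_ib_i\le C\mu^2$. ∎

*Lemma 2 (Noise along the iterates):* Let $\boldsymbol R_i\triangleq\mathcal R_{v,i}(\boldsymbol\phi_{i-1})$ and

$$\varepsilon_i\triangleq\mathbb E\|\boldsymbol R_i-\mathcal R_v\|+\mathbb E\big[\|\boldsymbol v_i\|^2\min\{1,\sqrt\mu\|\boldsymbol v_i\|\}\big]\tag{16}$$

Then $\lim_{\mu\to0}\limsup_{i\to\infty}\varepsilon_i=0$.

*Proof:* Put $\boldsymbol\ell_i\triangleq\|\boldsymbol\phi_{i-1}-x^o\|$. Lemma 1 gives $\limsup_i\mathbb E\boldsymbol\ell_i\le C\sqrt\mu$. Hence $\limsup_i\mathbb E\|\boldsymbol R_i-\mathcal R_v\|\le C\sqrt\mu$ by Assumptions 6 and 7. For any $\tau>0$, the second term of (16) is at most

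$$\sqrt\mu\,\tau^3+\mathbb E\big[\|\boldsymbol v_i\|^2\,\mathbb I\{\|\boldsymbol v_i\|>\tau,\ \boldsymbol\ell_i\le\delta\}\big]+\mathbb E\big[\|\boldsymbol v_i\|^2\,\mathbb I\{\boldsymbol\ell_i>\delta\}\big]$$

The middle term has limit superior at most $h(\tau)$. This is (6), applied to the argument that equals $\boldsymbol\phi_{i-1}$ when $\boldsymbol\ell_i\le\delta$ and $x^o$ otherwise. By conditioning on $\mathcal F_{i-1}$, the last term equals

$$\mathbb E\big[\mathrm{Tr}(\boldsymbol R_i)\,\mathbb I\{\boldsymbol\ell_i>\delta\}\big]\le MN\,\mathbb E\|\boldsymbol R_i-\mathcal R_v\|+\mathrm{Tr}(\mathcal R_v)\,\mathbb E\boldsymbol\ell_i/\delta$$

Thus $\limsup_i\varepsilon_i\le(C+\tau^3)\sqrt\mu+h(\tau)$. Let $\mu\to0$ and then $\tau\to\infty$. ∎

We come to the main step. Write

$$\boldsymbol y_i\triangleq\frac{\boldsymbol c_i}{\sqrt\mu},\qquad\chi_i(t)\triangleq\mathbb E\,e^{jt^T\boldsymbol y_i},\qquad\gamma(t)\triangleq\mathbb E\,e^{jt^T\boldsymbol g}=e^{-t^T\Pi_0t/2}$$

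and, for $L>0$,

$$\Delta_i(L)\triangleq\sup_{0<\|t\|\le L}\frac{|\chi_i(t)-\gamma(t)|}{\|t\|}\tag{17}$$

This distance is finite, since it is at most $\mathbb E\|\boldsymbol y_i\|+\mathbb E\|\boldsymbol g\|$.

*Lemma 3 (Contraction toward the Gaussian):* For every $L>0$,

$$\lim_{\mu\to0}\limsup_{i\to\infty}\Delta_i(L)=0\tag{18}$$

*Proof:* Let $\|t\|\le L$. Here the constants, and the required smallness of $\mu$, may depend on $L$ but not on $t$. Put $B\triangleq I-\mu H$ and $m(t)\triangleq1-\frac\mu2t^TQt$. Since $\|B^Tt\|^2\le(1-2\lambda\mu+C\mu^2)\|t\|^2$, for small $\mu$ we have

$$\|B^Tt\|\le(1-\lambda\mu/2)\|t\|,\qquad|m(t)|\le1\tag{19}$$

By Assumption 5, $\|s(w^o-c)+Hc\|\le C\|c\|^2$. Therefore (10) and (11) become

$$\boldsymbol y_i=B\boldsymbol y_{i-1}+\sqrt\mu\,P\boldsymbol v_i+\sqrt\mu\,\boldsymbol r_i,\qquad\|\boldsymbol r_i\|\le C\big(\|\boldsymbol c_{i-1}\|^2+\|\boldsymbol d_{i-1}\|\big)\tag{20}$$

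and Lemma 1 gives $\limsup_i\mathbb E\|\boldsymbol r_i\|\le C\mu$.

Given $\mathcal F_{i-1}$, the variable $\sqrt\mu\,t^TP\boldsymbol v_i$ has mean zero and variance $\mu\,t^TP\boldsymbol R_iP^Tt$. The Taylor bound $|e^{jx}-1-jx+x^2/2|\le x^2\min\{1,|x|\}$ thus gives

$$\mathbb E\,\Big|\,\mathbb E\big[e^{j\sqrt\mu\,t^TP\boldsymbol v_i}\mid\mathcal F_{i-1}\big]-m(t)\Big|\le C\mu\,\varepsilon_i\|t\|$$

Dropping $\boldsymbol r_i$ from (20) changes $\chi_i(t)$ by at most $\sqrt\mu\,\|t\|\,\mathbb E\|\boldsymbol r_i\|$. The factor $e^{jt^TB\boldsymbol y_{i-1}}$ is $\mathcal F_{i-1}$-measurable and has modulus one. Conditioning on $\mathcal F_{i-1}$, we obtain

$$|\chi_i(t)-m(t)\chi_{i-1}(B^Tt)|\le\big(C\mu\,\varepsilon_i+\sqrt\mu\,\mathbb E\|\boldsymbol r_i\|\big)\|t\|\tag{21}$$

The Gaussian satisfies the same relation. Indeed, (5) says that $\Pi_0-B\Pi_0B^T=\mu Q-\mu^2H\Pi_0H^T$. Hence $\gamma(t)/\gamma(B^Tt)=m(t)+O(\mu^2\|t\|^2)$, and because $0<\gamma\le1$,

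$$|\gamma(t)-m(t)\gamma(B^Tt)|\le C\mu^2\|t\|\tag{22}$$

By (19), the vector $B^Tt$ remains in the ball of radius $L$, and

$$|m(t)|\,|\chi_{i-1}(B^Tt)-\gamma(B^Tt)|\le(1-\lambda\mu/2)\,\Delta_{i-1}(L)\,\|t\|\tag{23}$$

Add (21)–(23), divide by $\|t\|$, and take the supremum:

$$\Delta_i(L)\le(1-\lambda\mu/2)\,\Delta_{i-1}(L)+C\mu\,\varepsilon_i+\sqrt\mu\,\mathbb E\|\boldsymbol r_i\|+C\mu^2\tag{24}$$

By (9), $\limsup_i\Delta_i(L)\le C(\limsup_i\varepsilon_i+\sqrt\mu)$, which tends to zero by Lemma 2. ∎

It remains to pass to the distribution functions $F_{\boldsymbol x}(\nu)\triangleq\Pr\{\boldsymbol x\preceq\nu\}$, where the inequality is entrywise.

*Theorem 1 (Gaussian limit, stated in [5]):* Under Assumptions 1–8,

$$\lim_{\mu\to0}\limsup_{i\to\infty}\big|F_{\tilde{\boldsymbol w}_i/\sqrt\mu}(\nu)-F_{\mathbb 1\otimes\boldsymbol g}(\nu)\big|=0\tag{25}$$

at every continuity point $\nu$ of $F_{\mathbb 1\otimes\boldsymbol g}$. If the diagonal entries of $\Pi_0$ are positive, then (25) holds for every $\nu\in\mathbb R^{MN}$.

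*Proof:* Suppose (25) fails at a continuity point $\nu$. Then there are $\eta>0$ and step-sizes $\mu_n\to0$ such that, for each $n$, the difference in (25) exceeds $\eta$ for infinitely many $i$. Among those indices, choose $i_n$ so large that the run with step-size $\mu_n$ satisfies

$$\mathbb E\|\boldsymbol d_{i_n}\|^2\le C\mu_n^2,\qquad\Delta_{i_n}(L)\le\limsup_{i\to\infty}\Delta_i(L)+\frac1n\quad(L=1,\ldots,n)$$

By Lemma 3, the characteristic functions of $\boldsymbol y_{i_n}$ converge pointwise to $\gamma$. Lévy's continuity theorem gives $\boldsymbol y_{i_n}\Rightarrow\boldsymbol g$. Since $\boldsymbol d_{i_n}/\sqrt{\mu_n}\to0$ in mean square, Slutsky's theorem gives

$$\frac{\tilde{\boldsymbol w}_{i_n}}{\sqrt{\mu_n}}=\mathbb 1\otimes\boldsymbol y_{i_n}+\frac{\boldsymbol d_{i_n}}{\sqrt{\mu_n}}\ \Longrightarrow\ \mathbb 1\otimes\boldsymbol g$$

The distribution functions therefore converge at $\nu$, which contradicts the choice of $i_n$. Finally, if the diagonal of $\Pi_0$ is positive, no entry of $\mathbb 1\otimes\boldsymbol g$ has an atom, so $F_{\mathbb 1\otimes\boldsymbol g}$ is continuous everywhere. ∎

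The proof is complete. We have made explicit two points that [5] leaves unstated: continuity at $\nu$ and uniformity in Assumption 8. The first two remarks show that neither can be dropped. The third concerns conventions.

*Remark 1 (Continuity points):* Take $N=M=1$, $\hat{\boldsymbol s}_{1,i}(w)=w$, and $\boldsymbol w_0=-1$. Then $\boldsymbol g=0$, whereas $\tilde{\boldsymbol w}_i=(1-\mu)^i>0$. At $\nu=0$, the difference in (25) equals one for all $i$ and all $0<\mu<1$.

*Remark 2 (Uniformity of the tail condition):* Take $N=M=1$ and $s_1(w)=w$. Let $q(0)=1$ and $q(w)=\min\{1,w^4\}$ for $w\ne0$, and set

$$\boldsymbol v_i(w)=\boldsymbol\xi_i\,q(w)^{-1/2}\,\mathbb I\{\boldsymbol u_i\le q(w)\}$$

where the $\boldsymbol\xi_i$ are symmetric signs, the $\boldsymbol u_i$ are uniform on $[0,1]$, and all are independent. The noise has mean zero and variance one at every argument, so Assumptions 1–7 hold with $\Pi_0=1/2$. For each fixed $w$ the noise is bounded, so the tail condition holds pointwise.

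Suppose $0<|\boldsymbol w_i|\le\sqrt\mu$. Until a nonzero noise term occurs, each step multiplies the iterate by $1-\mu$ and produces nonzero noise with conditional probability at most $\mu^2$. For $n=\lceil1/\mu\rceil$, we have $(1-\mu)^n<1/2$ and $n\mu^2\le2\mu$. Hence

$$\Pr\{|\boldsymbol w_{i+n}|\le\sqrt\mu/2\}\ge(1-2\mu)\Pr\{0<|\boldsymbol w_i|\le\sqrt\mu\}$$

If (25) held for all $\nu$, it would follow that $\Pr\{|\boldsymbol g|\le1/2\}\ge\Pr\{|\boldsymbol g|\le1\}$, which is false.

*Remark 3 (Initial state and random covariances):* For an arbitrary fixed initial law, condition on the event $\Omega_K=\{\|\boldsymbol w_0\|\le K\}\in\mathcal F_0$. The assumptions persist with larger $\sigma_v^2$ and $h$, as one sees by applying them to arguments set equal to the solution outside $\Omega_K$. Conditioning changes each distribution function by at most $1-\Pr(\Omega_K)$, so (25) follows on letting $K\to\infty$.

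One may also allow $\mathcal R_{v,i}(x^o)$ to be random and to converge to the constant $\mathcal R_v$ only in probability. With $\boldsymbol z_i=\|\mathcal R_{v,i}(x^o)-\mathcal R_v\|$, for all $\eta,\tau>0$ we have

$$\mathbb E\boldsymbol z_i\le\eta+(\tau^2+\|\mathcal R_v\|)\Pr\{\boldsymbol z_i>\eta\}+\mathbb E\big[\|\boldsymbol v_i(x^o)\|^2\,\mathbb I\{\|\boldsymbol v_i(x^o)\|>\tau\}\big]$$

Assumption 8 then gives $\mathbb E\boldsymbol z_i\to0$, which is all that Lemma 2 requires of Assumption 6.
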